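# Pairwise MRFs of Low TT-rank Are Hidden Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The inner indices of a Tensor Train (TT) representation of a distribution resemble the hidden variables of a chain. However, the cores may have negative entries, and in general no function of the TT-rank bounds the number of true hidden states. We show that pairwise Markov random fields are an exception. An Ising model of TT-rank $R$, with arbitrary graph, couplings and fields, is a hidden chain with $R^{O(\log\log R)}$ states, whatever the number of variables. The same hidden variables serve at all temperatures. We deduce that the TT-rank of the distribution is always nearly exponential in that of the energy, and that low TT-rank makes exact MAP-inference tractable.

## 1. Introduction

The TT-format turns summation over exponentially many configurations into a product of small matrices. Novikov et al. (2014) applied it to Markov random fields (MRFs). They proved that the energy $\mathbf E$ of a low-order model has small TT-ranks, and observed on grids that the unnormalized distribution $\widehat{\mathbf P}=\exp(-\mathbf E)$ does not. They also interpreted the inner indices of a TT-representation of the distribution as hidden variables.

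This interpretation needs nonnegative cores, whereas a small rank may result from cancellations. We therefore ask: *when an MRF does fit on a tensor train, must it have a small chain of true hidden variables?*

The graph alone cannot decide this. The Curie–Weiss model is fully connected and has linear TT-rank, and special couplings can lower the rank of a sparse model too (sec. 7). For pairwise models we show that the answer is yes, for all values of the potentials.

For binary variables and $R=\mathrm r(\widehat{\mathbf P})$ our contributions are the following.

- The distribution has a nonnegative TT-representation of rank $R^{O(\log\log R)}$, whose hidden variables are linear statistics of the configuration.
- The same bound holds for $\exp(-\beta\mathbf E)$ for every real $\beta$. Low rank at one temperature thus forces low rank at all temperatures.
- Every model with $\mathrm r(\mathbf E)\ge3$ has $R\ge2^{c\,\mathrm r(\mathbf E)/\log\mathrm r(\mathbf E)}$ for an absolute $c>0$. This is optimal up to the logarithm.
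- An exact MAP-configuration can be found in $\mathrm{poly}(n)\,R^{O(\log\log R)}$ arithmetic operations, times a factor logarithmic in the inverse energy gap.

Sec. 2 discusses earlier work, and secs. 3 and 4 fix the notation. Sec. 5 presents the main theorems, sec. 6 treats MAP-inference, and sec. 7 gives limiting examples. Both main theorems are proved in the supplementary material at the end.

## 2. Related work

Three lines of work are relevant: rank bounds, nonnegative representations, and zero estimates.

The TT-ranks of a quadratic energy are controlled by the ranks of the off-diagonal blocks of its coupling matrix (see, e.g., Schmid et al., 2026). Rohrbach et al. (2020) use such blocks to bound the approximate ranks of Gaussian densities from above. Exponential ranks are known for suitably chosen parameters of Boltzmann machines (Montúfar & Morton, 2015). The closest analogue of our result concerns graph states, whose pair factors are $(-1)^{x_ix_j}$. Their rank across a cut is $2^k$, where $k$ is the rank of the adjacency block over $\mathbb F_2$ (Hein et al., 2004). That formula rests on orthogonality of characters, which is unavailable for real couplings. Our matrices are Hadamard extensions, for which Gordon & Schulman (2021) give sufficient conditions for full column rank.

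Nonnegative TT-representations correspond to hidden Markov models. For general distributions their size cannot be bounded in terms of the TT-rank (De las Cuevas et al., 2013; Glasser et al., 2019). We know of no earlier bound of this kind for pairwise MRFs.

Our proof borrows the stabilizer argument from the zero estimates of transcendence theory (Masser, 1981; Philippon, 1986). Fischler & Nakamaye (2012) describe the relevant zero sets through algebraic subgroups, with constants that depend on the group and its generators. We need absolute constants and multilinear polynomials. We obtain them by combining a growth inequality (lemma 1) with an interpolation statement of the kind proved by Chardin & Philippon (1999).

## 3. Notation

Logarithms and the Shannon entropy $H$ are in base 2. We write $Q^a_s=\{0,\dots,s\}^a$ and $Q^a=Q^a_1$. For a set $U$ and a subspace $K$, the set of cosets of $K$ that meet $U$ is $U/K$. The entrywise product is $\odot$.

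For a real $a\times b$ matrix $J$ and finite sets $U\subset\mathbb R^a$, $V\subset\mathbb R^b$, put
$$\mathrm{rk}(U,V)=\operatorname{rank}\big(e^{u^\top Jv}\big)_{u\in U,\,v\in V},\qquad R(J)=\mathrm{rk}(Q^a,Q^b).$$
Translating $U$ or $V$ only rescales columns or rows, so it preserves $\mathrm{rk}(U,V)$.

## 4. TT-format

Let $x_i\in\{1,\dots,d_i\}$, where $2\le d_i\le d$. A TT-representation of a tensor $\mathbf A$ is an identity
$$\mathbf A(\boldsymbol x)=\sum_{\alpha_0,\dots,\alpha_n}G_1[x_1](\alpha_0,\alpha_1)\cdots G_n[x_n](\alpha_{n-1},\alpha_n),\tag{1}$$
in which $\alpha_0$ and $\alpha_n$ take one value each. The least possible number of values of $\alpha_i$ is the rank $\mathrm r_i(\mathbf A)$ of the *unfolding* $\mathbf A(x_1,\dots,x_i;x_{i+1},\dots,x_n)$. These minima are attained simultaneously (Oseledets, 2011). We put $\mathrm r(\mathbf A)=\max_i\mathrm r_i(\mathbf A)$. The exact rounding $\mathrm{round}(\cdot,0)$ reduces any representation to a minimal one in polynomially many arithmetic operations, by two sweeps of Gaussian elimination.

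If all cores are nonnegative, the normalized terms of (1) form a joint distribution of $\boldsymbol x$ and a Markov chain $\boldsymbol\alpha$. We call such a representation a *hidden chain*. It is *unambiguous* if for each $\boldsymbol x$ exactly one term is nonzero.

## 5. Pairwise MRFs as hidden chains

Let $\mathbf E$ be a sum of real-valued potentials of order at most two. Introduce one coordinate for each pair $(i,c)$ with $2\le c\le d_i$, and let $N$ be the number of coordinates. Encode $x_i$ by $z_i\in\mathbb R^N$, which is zero if $x_i=1$ and is the basis vector $(i,x_i)$ otherwise. Then
$$\mathbf E(\boldsymbol x)=\sum_i\theta_i(x_i)-\sum_{j<l}B(z_j,z_l)$$
for some functions $\theta_i$ and a bilinear form $B$.

The $i$-th cut gives decompositions $\mathbb R^N=V_{\le i}\oplus V_{>i}$ and $\sum_jz_j=z_{\le i}+z_{>i}$. Let $J_i$ be the matrix of $B$ on $V_{\le i}\times V_{>i}$. After rescaling rows and columns, the $i$-th unfolding of $\widehat{\mathbf P}$ has entries $\exp B(z_{\le i},z_{>i})$.

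Every 0/1 vector on either side of the cut is a sum of $d-1$ encoded configurations, one for each value $c$. Rank is submultiplicative under $\odot$, so
$$R(J_i)\le\mathrm r_i(\widehat{\mathbf P})^{(d-1)^2}.\tag{2}$$

### 5.1. One cut

A *splitting* of $J$ is a pair of subspaces $K\subset\mathbb R^a$, $L\subset\mathbb R^b$ such that $u^\top Jv=0$ for all $u\in K$, $v\in L$. Its *size* is $|Q^a/K|\cdot|Q^b/L|$. Let $\mathrm{sp}(J)$ be the least size of a splitting.

On the product of a coset of $K$ and a coset of $L$, the form $u^\top Jv$ is a function of $u$ plus a function of $v$. A splitting therefore partitions the matrix $(e^{u^\top Jv})$ into blocks of rank one, and $R(J)\le\mathrm{sp}(J)$.

For example, a vertex cover of the crossing edges with $k$ vertices gives a splitting of size $2^k$. If all entries of $J$ are equal, the subspaces $\{\sum_ju_j=0\}$ and $\mathbb R^b$ give one of size $a+1$. The next theorem says that splittings account for essentially all cases of low rank.

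**Theorem 1.** *There is an absolute constant $C_0$ such that every real matrix $J$ satisfies*
$$R(J)\le\mathrm{sp}(J)\le R(J)^{\,C_0\log(2+\log R(J))}.$$

### 5.2. The whole chain

Splittings at different cuts must be compatible to form a chain. We construct the chain in three steps.

**Step 1.** Let $\xi$ be uniform on $Q^N$. For each $i=0,\dots,n$ choose a splitting $(K_i,L_i)$ of $J_i$ that minimizes the *cost*
$$H(\xi_{\le i}\bmod K)+H(\xi_{>i}\bmod L).\tag{3}$$
Among the minimizers take one with the largest $\dim K-\dim L$. We show in supplement B that
$$K_{i-1}\subset K_i,\qquad L_i\subset L_{i-1}.\tag{4}$$

**Step 2.** The values of $\alpha_i$ are the pairs $(\lambda_i,\mu_i)$ of a coset of $K_i$ in $V_{\le i}$ and a coset of $L_i$ in $V_{>i}$, each containing a 0/1 vector. The first is a statistic of the past and the second is a statistic of the future.

**Step 3.** Let $\Pi_i$ be the orthogonal projection onto $K_i$, and put
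$$c_i=B(\Pi_iz_{\le i},z_{>i}),\qquad w_i=B(z_{<i},z_i)-\theta_i(x_i)+c_i-c_{i-1}.$$
The number $w_i$ turns out to depend only on $z_{<i}+K_{i-1}$, $x_i$ and $z_{>i}+L_i$. Set
$$G_i[x_i](\alpha_{i-1},\alpha_i)=\begin{cases}e^{w_i(\lambda_{i-1},x_i,\mu_i)}&\text{if }\lambda_{i-1}+z_i\subset\lambda_i\text{ and }z_i+\mu_i\subset\mu_{i-1},\\0&\text{otherwise.}\end{cases}$$

**Theorem 2.** *For a pairwise MRF put $\rho=(d-1)^2\log\mathrm r(\widehat{\mathbf P})$. The cores above form an unambiguous hidden chain for $\widehat{\mathbf P}$, and each hidden variable takes at most*
$$W=2^{13C_0\,\rho\log(2+\rho)}$$
*values.*

**Corollary 1.** *For every real $\beta$ the tensor $\exp(-\beta\mathbf E)$ has a hidden chain with at most $W$ states. In particular, its TT-rank is at most $W$.*

*Proof.* The chain is unambiguous, so it suffices to raise each nonzero entry of each core to the power $\beta$. ∎

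**Corollary 2.** *We have $\mathrm r(\mathbf E)\le2+C_0\,\rho\log(2+\rho)$.*

*Proof.* The $i$-th unfolding of $\mathbf E$ has rank at most $2+\operatorname{rank}J_i$. Any splitting gives $\operatorname{rank}J_i\le\operatorname{codim}K+\operatorname{codim}L$. Coordinate vectors that form a basis modulo $K$ have distinct subset sums modulo $K$. Hence $\operatorname{codim}K\le\log|Q^a/K|$, and likewise for $L$. Thus $\operatorname{rank}J_i\le\log\mathrm{sp}(J_i)$, and theorem 1 and (2) apply. ∎

For $d=2$, solving this inequality for $\rho$ gives the lower bound announced in the introduction.

## 6. MAP-inference

Low TT-rank alone does not make optimization easy. For spins $s_i=\pm1$, the pairwise energy $(\sum_ia_is_i)^2$ has TT-rank at most 3. So does the positive tensor $\mathrm{const}-(\sum_ia_is_i)^2$. Optimizing either solves the NP-hard partition problem. The situation changes when the low-rank tensor is the distribution of a pairwise MRF.

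### 6.1. The algorithm

We use repeated entrywise squaring, as in Grasedyck et al. (2019). In general this requires lossy truncation, which can destroy the maximizer. Corollary 1 makes such truncation unnecessary.

Let $\Delta>0$ be a lower bound on the gap between the minimal energy and every other energy value. Put $\mathbf A_j=\widehat{\mathbf P}(x_1,\dots,x_j,1,\dots,1)$, and let $\mathbf F_j=\mathbf A_j/\mathbf A_{j-1}$ entrywise. For fixed $x_j$ the tensor $\mathbf F_j$ is an explicit product of univariate functions. It thus has an explicit TT-representation of rank at most $d$.

**Algorithm 1.** Input: the factors of the MRF and $\Delta$.

1. Set $\mathbf A:=\mathbf A_1$. For $j=2,\dots,n$ set $\mathbf A:=\mathrm{round}(\mathbf A\odot\mathbf F_j,0)$.
2. Set $\beta:=1$. While $\beta\Delta\le nd$, set $\mathbf A:=\mathrm{round}(\mathbf A\odot\mathbf A,0)$ and $\beta:=2\beta$.
3. For $i=1,\dots,n$ fix the value of $x_i$ that maximizes $\sum_{x_{i+1},\dots,x_n}\mathbf A(\boldsymbol x)$.

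### 6.2. Analysis of algorithm 1

**Corollary 3.** *Algorithm 1 returns a minimizer of $\mathbf E$ after $\mathrm{poly}(n,d,W)\cdot\log(2+1/\Delta)$ arithmetic operations and comparisons of real numbers.*

*Proof.* Each $\mathbf A_j$ is a subtensor of $\widehat{\mathbf P}$, and in line 2 we have $\mathbf A=\exp(-\beta\mathbf E)$. By corollary 1 all ranks after rounding are at most $W$. This gives the operation count.

Let $E_*$ be the minimal energy, and suppose that the prefix fixed so far extends to a minimizer. A value of $x_i$ that preserves this property receives a sum of at least $e^{-\beta E_*}$. Any other value receives at most $d^ne^{-\beta(E_*+\Delta)}<e^{-\beta E_*}$. ∎

This counts exact real operations and is not a bound on bit complexity.

## 7. Examples

### 7.1. Cancellations do occur

Consider four spins with energy $-\gamma g$, where $g=s_1t_1+s_1t_2+s_2t_1-s_2t_2$ and $\gamma>0$. Since $g=\pm2$,
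$$e^{\gamma g}=\cosh2\gamma+\tfrac g2\sinh2\gamma,$$
which has rank 3 across the cut between $s$ and $t$. Take $k$ independent copies and place all $s$-spins first. Then $R=\mathrm r(\widehat{\mathbf P})=3^k$ and $\mathrm r(\mathbf E)\ge2k$. So for $d=2$ corollary 2 is tight up to the logarithmic factor.

As $\gamma\to\infty$, the rescaled $4\times4$ matrix tends, after reordering, to the circulant $M$ with first row $(1,1,0,0)$. It has $M_{ii}=1$ and $M_{ij}M_{ji}=0$ for $i\ne j$, and so do its Kronecker powers. A nonnegative rank-one summand of $M^{\otimes k}$ therefore covers at most one diagonal entry. Matrices of bounded nonnegative rank form a closed set. Hence for large $\gamma$ every hidden chain needs $4^k>R^{1.26}$ states, and theorem 2 cannot hold with a bound linear in $R$.

### 7.2. The assumptions are needed

The matrix $((i-j)^2)_{i,j=1}^d$ has rank at most 3. Its rows have distinct supports, so its nonnegative rank is at least $\log d$ (cf. Beasley & Laffey, 2009). Both bounds persist for $(i-j)^2+\eta$ with small $\eta>0$. This matrix is an MRF on two variables, so $W$ must depend on $d$.

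Now encode $i$ and $j$ by $d-1$ bits each, as in sec. 5. Forbid invalid codes by the factors $1-y_ly_{l'}$ on pairs of bits of the same group. The resulting binary pairwise model has TT-rank at most 4 and needs at least $\log d$ hidden states. So the potentials must be finite.

## 8. Conclusion

For pairwise MRFs over a fixed alphabet, the exact TT-rank determines the size of the smallest hidden chain up to a doubly logarithmic factor in the exponent. We do not know whether this factor can be replaced by a constant, or whether similar bounds hold for potentials of higher order. Our theorems do not address approximate ranks.

## References

Beasley, L. B. and Laffey, T. J. Real rank versus nonnegative rank. *Linear Algebra Appl.*, 431, 2009.

Bollobás, B. and Radcliffe, A. J. Isoperimetric inequalities for faces of the cube and the grid. *European J. Combin.*, 11, 1990.

Chardin, M. and Philippon, P. Régularité et interpolation. *J. Algebraic Geom.*, 8, 1999.

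De las Cuevas, G., Schuch, N., Pérez-García, D., and Cirac, J. I. Purifications of multipartite states: limitations and constructive methods. *New J. Phys.*, 15, 2013.

Fischler, S. and Nakamaye, M. Connecting interpolation and multiplicity estimates in commutative algebraic groups. arXiv:1209.2354, 2012.

Glasser, I., Sweke, R., Pancotti, N., Eisert, J., and Cirac, J. I. Expressive power of tensor-network factorizations for probabilistic modeling. In *NeurIPS*, 2019.

Gordon, S. L. and Schulman, L. J. Hadamard extensions and the identification of mixtures of product distributions. arXiv:2101.11688, 2021.

Grasedyck, L., Juschka, L., and Löbbert, C. Finding entries of maximum absolute value in low-rank tensors. arXiv:1912.02072, 2019.

Hein, M., Eisert, J., and Briegel, H. J. Multiparty entanglement in graph states. *Phys. Rev. A*, 69, 2004.

Hörmander, L. *An Introduction to Complex Analysis in Several Variables*. 3rd edition, North-Holland, 1990.

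Jain, V., Sah, A., and Sawhney, M. Anticoncentration versus the number of subset sums. *Advances in Combinatorics*, 2021.

Kaimanovich, V. A. and Vershik, A. M. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 11, 1983.

Masser, D. W. On polynomials and exponential polynomials in several complex variables. *Invent. Math.*, 63, 1981.

Montúfar, G. and Morton, J. When does a mixture of products contain a product of mixtures? *SIAM J. Discrete Math.*, 29, 2015.

Novikov, A., Rodomanov, A., Osokin, A., and Vetrov, D. Putting MRFs on a Tensor Train. In *ICML*, 2014.

Oseledets, I. V. Tensor-Train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.

Philippon, P. Lemmes de zéros dans les groupes algébriques commutatifs. *Bull. Soc. Math. France*, 114, 1986.

Rohrbach, P. B., Dolgov, S., Grasedyck, L., and Scheichl, R. Rank bounds for approximating Gaussian densities in the Tensor-Train format. arXiv:2001.08187, 2020.

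Schmid, L., Sulz, D., Chimmalgi, S., and Schmalen, L. A tensor-train framework for Bayesian inference in high-dimensional systems. arXiv:2604.05890, 2026.

Tao, T. Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.*, 19, 2010.

# Supplementary material

## A. Proof of theorem 1

### A.1. Enlarging the cube

The first lemma combines a standard-monomial argument with a count of subcubes in the spirit of Bollobás & Radcliffe (1990).

**Lemma 1.** *Let $f_1,\dots,f_a$ be elements of a commutative real algebra with unit, and write $f^m=\prod_jf_j^{m_j}$. Put $D_s=\dim\operatorname{span}\{f^m:m\in Q^a_s\}$. Then $D_s\le D_1^{\log(s+1)}$ for every integer $s\ge1$.*

*Proof.* Order $\mathbb Z^a$ lexicographically. Let $S_s$ consist of those $m\in Q^a_s$ for which $f^m$ is not a linear combination of the $f^{m'}$ with $m'\in Q^a_s$, $m'<m$. Then $|S_s|=D_s$.

To $m\in Q^a_s$ attach the face
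$$F(m)=\{e\in Q^a:\ e_j=0\text{ if }m_j=0,\ \ e_j=1\text{ if }m_j=s\}.$$
For $e\in F(m)$ we have $m-e+Q^a\subset Q^a_s$. If $e\notin S_1$, multiplying the relation for $f^e$ by $f^{m-e}$ shows that $m\notin S_s$. Hence $S_s\subset S_1^*$, where for $S\subset Q^a$ we put $S^*=\{m\in Q_s^a:F(m)\subset S\}$.

It remains to show that $|S^*|\le|S|^\gamma$ for $\gamma=\log(s+1)\ge1$. We use induction on $a$, the case $a=0$ being trivial. Let $T,T'$ be the two sections of $S$ along the last coordinate, of sizes $p\ge p'$. Then
$$|S^*|=|T^*|+|T'^*|+(s-1)|(T\cap T')^*|\le p^\gamma+s\,p'^\gamma\le(p+p')^\gamma.$$
The last step uses convexity: $(p+p')^\gamma-p^\gamma\ge(2p')^\gamma-p'^\gamma=s\,p'^\gamma$. ∎

Apply the lemma to the functions $f_j(v)=e^{(Jv)_j}$ on $Q_t^b$, and then with rows and columns exchanged. This gives
$$\mathrm{rk}(Q^a_s,Q^b_t)\le R(J)^{\log(s+1)\log(t+1)}.\tag{5}$$
Applied in the group algebra of $\mathbb R^a/K$, it gives
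$$|Q^a_s/K|\le|Q^a/K|^{\log(s+1)}.\tag{6}$$

### A.2. Separating components

We use the Hörmander–Bombieri theorem (Hörmander, 1990, Th. 4.4.4). *If $\psi$ is plurisubharmonic on $\mathbb C^q$ and $e^{-\psi}$ is integrable near a point $p$, then there is an entire function $f$ with $f(p)=1$ and*
$$\int_{\mathbb C^q}|f|^2e^{-\psi}(1+|\zeta|^2)^{-3q}<\infty.$$

**Lemma 2.** *Let $X\subset\mathbb C^q$ be the common zero set of finitely many polynomials $F_l$ of degree at most $D$. Suppose that each of the points $p_1,\dots,p_M$ lies on exactly one irreducible component of $X$, and that these components are distinct. Then the evaluations at the $p_j$ are linearly independent on polynomials of degree at most $q(D+2)$.*

*Proof.* Suppose there is a linear relation, and discard the points whose coefficient is zero. At least two points remain. Put $|F|^2=\sum_l|F_l|^2$. Let $\nu_j$ be the supremum of those $\nu\ge0$ for which $|F|^{-2\nu}$ is integrable near $p_j$. Since $|F|=O(|\zeta-p_j|)$, we have $\nu_j\le q$. Number the points so that $\nu_1$ is the largest.

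Choose a polynomial $G$ with $G(p_1)\ne0$ that vanishes on all components not containing $p_1$. By the local Nullstellensatz, after replacing $G$ by a power we have $|G|=O(|F|)$ near each $p_j$ with $j>1$.

Choose $\varepsilon>0$ with $\varepsilon\deg G\le1$. Then choose $\nu\ge0$ with $\nu>\nu_1-\varepsilon$ such that $|F|^{-2\nu}$ is integrable near $p_1$. The function
$$\psi=\nu\ln|F|^2+\varepsilon\ln|G|^2$$
is plurisubharmonic, and $e^{-\psi}$ is integrable near $p_1$. Near every other $p_j$ we have $e^{-\psi}\ge\mathrm{const}\cdot|F|^{-2(\nu+\varepsilon)}$, which is not integrable. The theorem thus gives an entire $f$ with $f(p_1)=1$ and $f(p_j)=0$ for $j>1$.

Moreover, $e^{-\psi}\ge\mathrm{const}\cdot(1+|\zeta|^2)^{-qD-1}$. So $f$ is square integrable with the weight $(1+|\zeta|^2)^{-qD-1-3q}$. Its homogeneous parts are orthogonal for this radial weight, and a nonzero part of degree $k$ is square integrable only if $k<qD+1+2q$. Hence $f$ is a polynomial of degree at most $q(D+2)$, and it violates the relation. ∎

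### A.3. Improving a splitting

Write $R=R(J)$. If $R=1$, then $J=0$ and $\mathrm{sp}(J)=1$. So assume $R\ge2$.

Take a splitting $(K,L)$ of least size and put $\tau=\log|Q^a/K|$. By symmetry it suffices to prove
$$\tau\le14\log R\cdot\log(64\log R).\tag{7}$$
We may assume $\tau>0$. We construct a second splitting $(K',L')$ and compare the sizes.

**Step 1: few coordinates.** Consider sequences $g_1,\dots,g_q\in Q^a$ whose $2^q$ subset sums are distinct modulo $K$. These sums lie in $Q^a_q$, so (6) gives
$$q\le\tau\log(q+1).\tag{8}$$
Take a longest such sequence. It has $q\ge1$ because $\tau>0$. By maximality, every $u\in Q^a$ is congruent modulo $K$ to $\sum_jm_j(u)g_j$ for some $m(u)\in\{-1,0,1\}^q$.

Define a homomorphism into the torus $\mathbb T=(\mathbb C^\times)^q$ by
$$\varphi:L\to\mathbb T,\qquad\varphi(v)=\big(e^{g_j^\top Jv}\big)_{j=1}^q.$$
Since $(K,L)$ is a splitting,
$$\varphi(v)^{m(u)}=e^{u^\top Jv}\qquad(u\in Q^a,\ v\in L).\tag{9}$$
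Let $\mathcal F$ be the complex span of the monomials $\zeta^{m(u)}$. It is invariant under translations of $\mathbb T$.

**Step 2: a stable component.** Put $\Sigma=L\cap\{-1,0,1\}^b$. Let $\Sigma_t$ be the set of sums of $t$ elements of $\Sigma$, with $\Sigma_0=\{0\}$. Let $X_t\subset\mathbb T$ be the common zero set of all $f\in\mathcal F$ that vanish on $\varphi(\Sigma_t)$. It is nonempty.

If $f\in\mathcal F$ vanishes on $\varphi(\Sigma_{t+1})$ and $\sigma\in\Sigma$, then $f(\varphi(\sigma)\,\cdot)$ lies in $\mathcal F$ and vanishes on $\varphi(\Sigma_t)$. Therefore $\varphi(\sigma)X_t\subset X_{t+1}$. Taking $\sigma=0$ gives $X_t\subset X_{t+1}$.

All dimensions lie between $0$ and $q$, so $\dim X_t=\dim X_{t+1}$ for some $t\le q$. Fix this $t$ and an irreducible component $Y$ of $X_t$ of top dimension. Every translate $\varphi(\sigma)Y$ with $\sigma\in\Sigma$ is then a component of $X_{t+1}$. Put
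$$L'=\{v\in L:\varphi(v)Y=Y\},\qquad K'=\{u\in\mathbb R^a:u^\top Jv=0\text{ for all }v\in L'\}.$$

The stabilizer of $Y$ is an algebraic subgroup of $\mathbb T$, so it is defined by equations $\zeta^m=1$. Each $\varphi(v)^m$ is the exponential of a real linear form in $v$, and it equals 1 exactly when that form vanishes. Hence $L'$ is a linear subspace, and $(K',L')$ is a splitting.

**Step 3: the left side.** Fix $y\in Y$. Then $y\varphi(L')\subset X_t$. By (9), the monomial $\zeta^{m(u)}$ restricts to this set as $y^{m(u)}e^{u^\top Jv}$, $v\in L'$.

Let $u$ run over representatives of $Q^a/K'$. The restrictions are nonzero multiples of distinct characters of $L'$, so they are linearly independent. A combination of these monomials that vanishes on $\varphi(\Sigma_t)$ also vanishes on $X_t$, and is therefore trivial. Since $\Sigma_t\subset\{-q,\dots,q\}^b$, (9) and (5) give
$$|Q^a/K'|\le\mathrm{rk}(Q^a,\Sigma_t)\le R^{\log(2q+1)}\le R^{2\log(q+1)}.\tag{10}$$

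**Step 4: the right side.** Let $\sigma_1,\dots,\sigma_M\in\Sigma$ represent $\Sigma/L'$. The sets $\varphi(\sigma_j)Y$ are distinct components of $X_{t+1}$. Choose $y\in Y$ so that no point $p_j=\varphi(\sigma_j)y$ lies on a second component. This excludes only finitely many proper closed subsets of the irreducible variety $Y$.

Multiplying the equations of $X_{t+1}$ by $\zeta_1\cdots\zeta_q$ gives polynomials of degree at most $2q$. Those components of their zero set in $\mathbb C^q$ that meet $\mathbb T$ are the closures of the components of $X_{t+1}$. So lemma 2 applies with the degree bound $s=2q(q+1)$, and the matrix
$$p_j^m=y^m\exp\Big(\big(\textstyle\sum_lm_lg_l\big)^\top J\sigma_j\Big),\qquad m\in\mathbb Z_{\ge0}^q,\quad \textstyle\sum_lm_l\le s,$$
has rank $M$. Here $\sum_lm_lg_l\in Q^a_s$ and $\sigma_j\in\{-1,0,1\}^b$. By (5) and $s+1\le(q+1)^3$,
$$M\le R^{\log(s+1)\log3}\le R^{5\log(q+1)}.\tag{11}$$
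Two points of $Q^b$ in the same coset of $L$ differ by an element of $\Sigma$. Hence $|Q^b/L'|\le M\,|Q^b/L|$.

**Step 5: comparison.** The splitting $(K,L)$ has least size, so $|Q^a/K|\le|Q^a/K'|\cdot M$. By (10) and (11),
$$\tau\le7\log R\cdot\log(q+1).$$
Combining this with (8) and the elementary bound $\log(q+1)\le3q^{1/4}$ gives $q\le63\sqrt q\,\log R$. Thus $q+1\le(64\log R)^2$, and (7) follows. ∎

## B. Proof of theorem 2

### B.1. From entropy to the number of states

We use the cost (3) because it is submodular. The following auxiliary lemma converts it back into a number of states. Its proof uses the entropic sumset calculus (see Tao, 2010). Jain et al. (2021) study a related comparison with the concentration probability.

**Lemma 3.** *If $\pi$ is a linear map on $\mathbb R^a$ and $\xi$ is uniform on $Q^a$, then $\log|\pi(Q^a)|\le13H(\pi\xi)$.*

*Proof.* We use three facts. First, adding an independent variable does not decrease entropy. Second, independent variables satisfy (Kaimanovich & Vershik, 1983)
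$$H(A_1+A_2+A_3)+H(A_3)\le H(A_1+A_3)+H(A_2+A_3).\tag{12}$$
Third, if $N_1$, $N_2$ and the pair $(U_1,U_2)$ are independent, then
$$H(U_1+U_2+N_1+N_2)-H(N_1+N_2)\le\sum_{j=1,2}\big[H(U_j+N_j)-H(N_j)\big].\tag{13}$$
Indeed, the left side is the mutual information between $(U_1,U_2)$ and the total sum. It is at most the mutual information between $(U_1,U_2)$ and $(U_1+N_1,U_2+N_2)$, which is at most the right side.

Let $y$ be a random point of $Q^a$, independent of $\xi$, such that $\pi y$ is uniform on $\pi(Q^a)$. For a set $S$ of coordinates, the subscript $S$ means that all other coordinates are set to zero. Put $X_S=\pi\xi_S$, denote independent copies by primes, and define
$$h(S)=H(X_S),\quad\delta(S)=H(X_S+X_S')-h(S),\quad f(S)=H(\pi y_S+X_S)-h(S).$$

For $T\subset S$, inequality (13) with $U_1=U_2=X_S'$, $N_1=X_S$ and $N_2=X_S''$ gives
$$H(X_S+2X_T')\le H(X_S+X_S''+2X_S')\le h(S)+3\delta(S).$$
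With $\oplus$ denoting addition modulo 2, we have $y_S+1_T=2y_T+(y_S\oplus1_T)$. Apply (13) with $U_1=2\pi y_T$, $N_1=2X_T'$, $U_2=\pi(y_S\oplus1_T)$ and $N_2=X_S$. Together with the first fact and the previous display, this yields
$$f(S)\le3\delta(S)+f(T)+\big[H(\pi(y_S\oplus1_T)+X_S)-h(S)\big].$$

Now let $T$ be an independent, uniformly random subset of $S$. Then $y_S\oplus1_T$ is distributed as $\xi_S$. By concavity of entropy the bracket has mean at most $\delta(S)$, so
$$f(S)\le\mathbb Ef(T)+4\delta(S).$$
Inequality (12) for $X_T,X_T',X_{S\setminus T}$ gives $\delta(T)\le2h(S)-h(T)-h(S\setminus T)$. Therefore
$$\mathbb E\delta(T)\le2\big(h(S)-\mathbb Eh(T)\big).$$

Start with $S_0=\{1,\dots,a\}$ and let $S_{l+1}$ be a uniformly random subset of $S_l$. The last inequality telescopes, and $\delta(S_0)\le h(S_0)$. Hence $\sum_{l\ge0}\mathbb E\delta(S_l)\le3h(S_0)$. Almost surely $S_l$ is eventually empty, so $\mathbb Ef(S_l)\to0$ and $f(S_0)\le12h(S_0)$. Finally, $H(\pi y)\le h(S_0)+f(S_0)\le13h(S_0)$. ∎

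The cost of a splitting is at most the logarithm of its size. So $(K_i,L_i)$ has cost at most $\log\mathrm{sp}(J_i)$, and by lemma 3 its size is at most $\mathrm{sp}(J_i)^{13}$. By theorem 1 and (2), this is at most $W$.

### B.2. The splittings are nested

We use a standard uncrossing argument. For a subspace $K\subset\mathbb R^N$ put $\eta(K)=H(\xi\bmod K)$. The cost (3) equals $\eta(K)+\eta(L)-N$ at every cut. It takes finitely many values, so minimizers exist.

The class of $\xi$ modulo $K\cap K'$ is equivalent to the pair of its classes modulo $K$ and $K'$. Each of these two determines its class modulo $K+K'$. Hence
$$\eta(K\cap K')+\eta(K+K')\le\eta(K)+\eta(K').$$

The pair $(K_{i-1}\cap K_i,\ L_{i-1}+L_i)$ is a splitting of $J_{i-1}$. The pair $(K_{i-1}+K_i,\ L_{i-1}\cap L_i)$ is a splitting of $J_i$. Their total cost is at most that of $(K_{i-1},L_{i-1})$ and $(K_i,L_i)$, so both are minimizers. The tie-breaking rule at cut $i$ forces $K_{i-1}+K_i=K_i$ and $L_{i-1}\cap L_i=L_i$. This is (4).

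### B.3. The cores represent the distribution

Fix $x_i$, and regard $w_i$ as a function of arbitrary vectors $z_{<i}\in V_{\le i-1}$ and $z_{>i}\in V_{>i}$. Adding $\kappa\in K_{i-1}\subset K_i$ to $z_{<i}$ changes $w_i$ by
$$B(\kappa,z_i)+B(\kappa,z_{>i})-B(\kappa,z_i+z_{>i})=0.$$
Adding an element of $L_i\subset L_{i-1}$ to $z_{>i}$ changes neither $c_i$ nor $c_{i-1}$. So the cores are well defined.

Minimality of the cost gives $L_0=K_n=\mathbb R^N$. Hence $\alpha_0$ and $\alpha_n$ take one value each, with $\lambda_0=\mu_n=\{0\}$.

Fix $\boldsymbol x$. In a nonzero term of (1), the first inclusion in the definition of the cores forces $\lambda_i=z_{\le i}+K_i$, by induction from the left. The second forces $\mu_i=z_{>i}+L_i$, by induction from the right. By (4) these states satisfy all the inclusions, so exactly one term is nonzero. Since $c_0=c_n=0$, it equals
$$\exp\sum_iw_i=\exp\Big(\sum_{j<l}B(z_j,z_l)-\sum_i\theta_i(x_i)\Big)=\widehat{\mathbf P}(\boldsymbol x).\qquad∎$$
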